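# The Price of Consistency in Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An aggregation method is *consistent* if, whenever two groups of voters separately produce the same ranking, their union produces it too. It is *Condorcet* if it outputs the majority order whenever the majority relation is a linear order. Kemeny's method has both properties and is NP-hard. We ask whether an efficient approximation can keep them.

We prove a rigidity theorem for $n\ge4$ alternatives. A consistent Condorcet method for partial lists with *any* finite approximation ratio must optimize Kemeny's objective *exactly*, after a fixed reweighting of the pairs. No symmetry among the alternatives, continuity, or rule for ties is assumed.

Consequently, a polynomial-time consistent Condorcet method for partial lists cannot have ratio $n^{O(1)}$ unless P = NP, or ratio $2^{o(n)}$ under the Exponential Time Hypothesis. Ratio $2^{n^3}$ is achievable, and without consistency so is $O(\log n\log\log n)$. For full lists, every deterministic consistent Condorcet method with ratio $3/2-\varepsilon$ is NP-hard, even for a number of lists depending only on $\varepsilon$.

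## 1 Introduction

Rank aggregation turns several orderings of a set of alternatives into one. Its two classical traditions have different virtues. Borda's method adds up scores, so two electorates that reach the same ranking still reach it when merged. This property is called *consistency*, or reinforcement. Condorcet asked instead that pairwise majorities be obeyed when they do not conflict.

Kemeny's method has both virtues. In 1978 Young and Levenglick [20] proved that it is the only *neutral* method that does, neutrality meaning that the names of the alternatives play no role. Their methods report all tied rankings, and their Condorcet axiom also prescribes which ties must occur. Bartholdi, Tovey and Trick [2] showed that Kemeny's method is NP-hard, and inferred that these axioms are impractical. It remains hard for four lists [4] and for three [11, 15].

Dwork, Kumar, Naor and Sivakumar [4] proposed a response: give up exact optimality and keep the properties that matter. They identified the extended Condorcet criterion as the source of resistance to search engine spam. Their *local Kemenization* enforces this criterion on any initial aggregation without increasing its cost. It can be applied after the $O(\log n\log\log n)$-approximation for partial lists [17, 5], or after the approximation scheme for full lists [9].

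Can consistency be kept as well? The theorem of [20] does not say, since an algorithm is free to use the names of the alternatives. Indeed, local Kemenization of a fixed order is efficient, consistent and Condorcet. We show that the obstacle is the approximation guarantee.

**Profiles and costs.** The alternatives are $V=\{1,\dots,n\}$. A *partial list* orders a subset of $V$, and a *full list*, or *ranking*, orders all of it. A *profile* $P$ is a nonempty finite multiset of lists, so voters are anonymous. A *pair profile* contains only lists of length two. Let $x_{ab}(P)$ count the lists that contain both $a$ and $b$ and put $a$ above $b$.

An arc $(a,b)$ is *forward* in a ranking $\pi$ if $a$ is above $b$, and *backward* otherwise. We write $K(\pi,\sigma)$ for the number of pairs on which two rankings disagree. For positive weights $w$ on the arcs, let
$$SK_w(\pi,x)=\sum_{(a,b)\text{ backward in }\pi}w_{ab}\,x_{ab}.$$
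A minimizer is *$w$-optimal* at $x$. Unit weights give Kemeny's cost $SK$.

**Consistent, Condorcet.** An *aggregation function* $f$ maps each profile to a nonempty set of rankings, often a singleton. Computing $f$ means finding a member of this set. We say that $f$

- is *consistent* if $f(P)=\{\pi\}$ and $\pi\in f(P')$ imply $f(P+P')=\{\pi\}$;
- is *$\eta$-Condorcet*, for $0<\eta\le1$, if $f(P)=\{\pi\}$ whenever $x_{ba}(P)<\eta\,x_{ab}(P)$ for every forward arc $(a,b)$ of $\pi$;
- is *Condorcet* if it is $1$-Condorcet;
- has *ratio* $r$ if every output has cost $SK$ at most $r$ times the minimum.

For single-valued $f$ this is the usual notion of consistency, and otherwise it is weaker than the one in [20]. It is unrelated to consistency with an initial aggregation in [4]. The extended Condorcet criterion implies the $\eta$-Condorcet property for every $\eta$. For small $\eta$, the property constrains only profiles that are almost unanimous on every pair.

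The closest earlier result is [20]. The characterizations of Young [19] and Lederer [10] also concern neutral methods. Nehring and Pivato [13] characterize weighted median rules in judgement aggregation, using continuity and weights specified in advance. Here the weights have to be discovered. Our starting point, separating the profiles by hyperplanes, is due to Young [18]. The conclusions are analogous to Roberts' theorem [16] and to the hardness of truthful approximation [14] in mechanism design. Approximation subject to voting axioms was studied for Dodgson's rule in [3].

**Summary of Results and Outline of the Paper.** Throughout, $n\ge4$. Section 2 proves a geometric rigidity theorem. Section 3 draws the following conclusions for consistent Condorcet functions.

1. On partial lists, a finite ratio forces every output to be $w$-optimal for one fixed $w$ (Theorem 12). On full lists, a ratio below $3/2$ does the same (Theorem 13).
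2. Neutrality forces every output to be Kemeny optimal, without the tie conditions of [20] (Theorem 14).
3. On partial lists, polynomial time excludes ratio $n^{O(1)}$ unless P = NP, and ratio $2^{o(n)}$ under the Exponential Time Hypothesis (ETH). This needs only the $\eta$-Condorcet property, for any $\eta>0$ (Theorem 15).
4. On full lists, achieving ratio $3/2-\varepsilon$ deterministically is NP-hard with $O(\varepsilon^{-4})$ lists (Theorem 16).

Section 4 shows what can be done efficiently when one requirement is relaxed. The reductions are in Appendix A.

## 2 Condorcet Tilings and Their Rigidity

Let $X$ be the cone of nonnegative real vectors indexed by the arcs. Write $e_{ab}$ for a unit vector and $\mathbf 1_\pi$ for the indicator of the forward arcs of $\pi$.

**Definition 1 (Condorcet tiling)** *A Condorcet tiling with parameter $\eta\in(0,1]$ is a family of closed convex cones $R_\pi\subseteq X$, one for each ranking, that cover $X$ and have disjoint interiors. Each $R_\pi$ must contain every $x\in X$ with $x_{ba}<\eta x_{ab}$ for all forward arcs $(a,b)$ of $\pi$. We say that $\pi$* wins *at $x$ if $x\in R_\pi$.*

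Each cone has nonempty interior. For $\pi\ne\sigma$ we may therefore fix a nonzero linear *separator* $\ell_{\pi\sigma}=-\ell_{\sigma\pi}$ that is nonnegative on $R_\pi$ and nonpositive on $R_\sigma$.

**Lemma 2** *(a) $\ell_{\pi\sigma}$ is a nonempty sum of terms $\lambda x_{ab}-\lambda'x_{ba}$ with $\lambda,\lambda'>0$, where $(a,b)$ is forward in $\pi$ and backward in $\sigma$. If $\eta=1$ then $\lambda=\lambda'$ in each term.*

*(b) $\pi$ wins at $x$ if and only if $\ell_{\pi\sigma}(x)\ge0$ for all $\sigma\neq\pi$.*

**Proof:** For each forward arc $(a,b)$, the closed cone $R_\pi$ contains $e_{ab}$ and $e_{ab}+\eta e_{ba}$. If the arc is also forward in $\sigma$, then $\ell_{\pi\sigma}$ vanishes on both vectors. Otherwise put $\lambda=\ell_{\pi\sigma}(e_{ab})$ and $\lambda'=-\ell_{\pi\sigma}(e_{ba})$. Then $\lambda\ge\eta\lambda'\ge0$ and $\lambda'\ge\eta\lambda$, which proves (a).

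In (b), necessity is clear. If the inequalities hold at $x$, they are strict at $x+\delta\mathbf 1_\pi$ for $\delta>0$. No other ranking wins there, so $\pi$ does. Let $\delta\to0$. □

A separator *involves* the pairs that appear in (a). By the lemma, a winner remains a winner when weight is added to its forward arcs.

**Definition 3 (Regular tiling)** *A ranking* needs *its forward arc $(a,b)$ if it wins at no $x$ with $x_{ab}=0<x_{ba}$. The* span *of an arc in a ranking is the distance between the positions of its ends. A tiling is* regular *if no ranking needs an arc of span two.*

If $\ell_{\pi\sigma}$ involves only one pair, then $\pi$ and $\sigma$ each need their own orientation of that pair. In particular, every ranking needs its arcs of span one.

**Example 1:** Consider local Kemenization of the fixed order $(1,2,3,\dots)$, which inserts the alternatives one at a time from the bottom. It puts 2 above 1 only if a majority does, so the ranking $(2,3,1,\dots)$ needs $(2,1)$. Given $N$ lists $(2,3)$, $N$ lists $(3,1)$ and a single list $(1,2)$, the method pays $N$ while the optimum is 1.

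We will show that every tiling free of this local defect comes from a weighted Kemeny objective.

### 2.1 Acyclic preferences are obeyed

Let $W$ be a set of alternatives that are consecutive in $\pi$. Call $x$ *confined* to $(\pi,W)$ if $x_{ab}>0=x_{ba}$ for every forward arc $(a,b)$ of $\pi$ not inside $W$. The first part of the next lemma adapts Lemma 2 of [4].

**Lemma 4** *If $x$ is confined to $(\pi,W)$, every winner at $x$ is obtained from $\pi$ by reordering $W$. If, in addition, $\pi$ wins at some $y$ that agrees with $x$ inside $W$, then $\pi$ wins at $x$.*

**Proof:** Divide $V$ into blocks, namely $W$ and singletons, ordered by $\pi$. A winner needs its arcs of span one, so it never puts a member of a later block immediately above a member of an earlier one. This proves the first claim.

Apply that claim to $x+\delta\mathbf 1_\pi$. A winner $\tau\ne\pi$ there would satisfy $\ell_{\pi\tau}(x+\delta\mathbf 1_\pi)=\ell_{\pi\tau}(y+\delta\mathbf 1_\pi)>0$, which is impossible. So $\pi$ wins, and we let $\delta\to0$. □

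For the rest of Section 2 the tiling is regular.

**Lemma 5** *(a) If $\sigma$ is obtained from $\pi$ by moving one alternative two places, then $\ell_{\pi\sigma}$ involves both reversed pairs.*

*(b) No ranking needs an arc of span greater than one.*

*(c) If the support of $y$ is acyclic, every winner at $y$ is a topological order of that support.*

**Proof:** (a) Each reversed pair has span two in one of the two rankings, so neither can be the only pair involved.

A *violation* consists of a vector $y$ with acyclic support, a winner $\sigma$ at $y$, and an arc of the support that is backward in $\sigma$. There is no violation of span one, since $\sigma$ needs the opposite arc.

There is none of span two either. Suppose $a,b,c$ are consecutive in $\sigma$ and $y_{ca}>0$. Then $y_{ac}=y_{ba}=y_{cb}=0$, and acyclicity gives $y_{ab}=0$ or $y_{bc}=0$. Let $\tau$ replace $abc$ by $bca$ in the first case and by $cab$ in the second. By (a), $\ell_{\sigma\tau}(y)<0$.

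(b) Suppose $\sigma$ needs an arc $(b,a)$ of span greater than one, and put $y=\mathbf 1_\sigma-e_{ba}$. Some $\rho\neq\sigma$ wins at $y+\varepsilon e_{ab}$ for arbitrarily small $\varepsilon>0$, and hence at $y$. Since $\rho$ needs its arcs of span one, the only such arc that can be backward in $\sigma$ is $(a,b)$. Thus $\rho$ consists of two runs ordered as in $\sigma$, the first ending in $a$ and the second beginning with $b$.

Some alternative lies between $b$ and $a$ in $\sigma$. If it is in the first run, then the predecessor $c$ of $a$ in $\rho$ also lies between them, and $(b,c)$ gives a violation of span two. If it is in the second run, the successor $c$ of $b$ gives such a violation through $(c,a)$. Both are impossible.

(c) Suppose there is a violation $(y,\sigma,(a,b))$, and let $\rho$ be a topological order of the support. Choose these objects to minimize first the span $s$, and then $K(\sigma,\rho)$. Let $W$ be the segment of $\sigma$ from $b$ to $a$.

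We first normalize. Replace $y$ by $\mathbf 1_\sigma$ on the arcs not inside $W$, and make $\rho$ agree with $\sigma$ on these arcs. Then add weight to all arcs that are forward in both rankings. By Lemmas 2 and 4, $\sigma$ still wins, and $K(\sigma,\rho)$ has not increased.

By minimality of $s$, the support now consists of the common forward arcs and $(a,b)$. Every forward arc of span one in $\rho$ is in the support, since otherwise swapping its ends gives a topological order closer to $\sigma$. Hence $\rho$ is the only topological order.

Choose $u$ immediately above $v$ in $\sigma$ with $v$ above $u$ in $\rho$. Then $y_{uv}=y_{vu}=0$. The ranking $\sigma$ wins at $z=y+\varepsilon(\mathbf 1_\sigma-e_{uv})$, but not at $z+\delta e_{vu}$. Letting $\delta\to0$, we find a ranking $\tau\ne\sigma$ that wins at $z$ for arbitrarily small $\varepsilon$, and so also at $y$.

Thus $\ell_{\sigma\tau}$ vanishes on $\mathbf 1_\sigma-e_{uv}$, so it involves only $\{u,v\}$. By (b), $v$ is immediately above $u$ in $\tau$. Since $(v,u)$ is not in the support, $\tau\ne\rho$, and so $\tau$ has a violation at $y$.

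By Lemma 4, $\tau$ only reorders $W$. By minimality of $s$ it therefore violates exactly one arc, of span $s$. There are $K(\sigma,\rho)-1$ pairs outside the support, and $\tau$ agrees with $\rho$ on one of them, namely $\{u,v\}$. Hence $K(\tau,\rho)\le K(\sigma,\rho)-1$, a contradiction. □

We regard a partial order $Q$ as a set of arcs and write $L(Q)$ for its linear extensions. Thus $\pi\cap\sigma$ is the partial order on which $\pi$ and $\sigma$ agree. Say that $\pi\in L(Q)$ *wins in $Q$* at $x$ if $\ell_{\pi\sigma}(x)\ge0$ for all other $\sigma\in L(Q)$. Such a ranking also wins in every larger partial order that it extends.

**Corollary 6** *Every partial order $Q$ has a winner at every $x\in X$.*

**Proof:** Let $y$ be the indicator of $Q$. Some $\pi$ wins at $y+\varepsilon x$ for arbitrarily small $\varepsilon$. It wins at $y$, so $\pi\in L(Q)$ by Lemma 5(c). Separators between extensions of $Q$ vanish on $y$, so $\pi$ wins in $Q$ at $x$. □

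### 2.2 Short moves determine the winners

We write $g\propto h$ if $g$ is a positive multiple of $h$.

**Lemma 7** *Let $Q$ be a partial order, let $w$ be positive weights, and put $S_\pi=SK_w(\pi,\cdot)$. Suppose $\ell_{\pi\sigma}\propto S_\sigma-S_\pi$ whenever $\pi,\sigma\in L(Q)$ differ by moving one alternative one or two places. Then at every $x$, the winners in $Q$ are exactly the cheapest members of $L(Q)$.*

**Proof:** Call $x$ *generic* if no separator vanishes at $x$ and all costs are distinct. It suffices to treat generic points. Indeed, if $\pi$ wins, or is cheapest, at $x$, then the same holds with strict inequalities at $x+\delta\mathbf 1_\pi$. So it holds at generic points converging to $x$.

If the lemma fails, there are distinct $\pi,\sigma\in L(Q)$ and a generic $x$ at which $\pi$ is cheapest in $\pi\cap\sigma$ while $\sigma$ wins in $\pi\cap\sigma$. Choose these with $d=K(\pi,\sigma)$ minimum. Then:

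($*$) At a generic point, if the winner and the cheapest extension of a partial order containing $Q$ differ, their distance is at least $d$.

The hypothesis excludes $d=1$ and a move by two places. If $\pi$ and $\sigma$ differ by two disjoint adjacent swaps, then $\sigma$ is cheaper than both intermediate rankings. The two cost differences add, so $\sigma$ is cheaper than $\pi$, which is false. Hence $d\ge3$.

Let $I=L(\pi\cap\sigma)$, and call the members of $I\setminus\{\pi,\sigma\}$ *intermediate*. Each is at distance less than $d$ from both $\pi$ and $\sigma$. Let $T$ be the set of $z\in X$ at which $\pi$, $\sigma$ and some intermediate ranking are all cheapest in $I$.

*The separator $\ell_{\pi\sigma}$ vanishes on $T$.* Let $z\in T$, with $\rho$ a cheapest intermediate ranking. At $z+\delta\mathbf 1_\sigma$, the ranking $\sigma$ is strictly cheapest in $I$, and $S_\rho<S_\pi$. The same holds at nearby generic points. By ($*$), the winner in $\pi\cap\sigma$ at such a point is $\sigma$ or $\pi$. If it were $\pi$, then $\pi$ would win in $\pi\cap\rho$, and ($*$) would give $S_\pi<S_\rho$. So $\sigma$ wins, and in the limit $\ell_{\pi\sigma}(z)\le0$. The opposite inequality is symmetric.

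*The set $T$ spans the hyperplane $S_\pi=S_\sigma$.* Define a linear map $m$ into $\mathbb R^d$ with coordinates $w_{ab}x_{ab}-w_{ba}x_{ba}$, for $(a,b)$ forward in $\pi$ and backward in $\sigma$. It maps $X$ onto $\mathbb R^d$, and cost differences within $I$ are linear functions of $m$. Consider the polyhedral cone
$$C=\{m:\ S_\pi=S_\sigma\le S_\rho\text{ for all intermediate }\rho\}.$$

At $x$, the ranking $\sigma$ wins in $\sigma\cap\rho$ for each intermediate $\rho$. So ($*$) gives $S_\pi<S_\sigma<S_\rho$. Adding a suitable multiple of $\mathbf 1_\sigma$ yields $S_\pi=S_\sigma<S_\rho$ for all these $\rho$. Thus $C$ has dimension $d-1\ge2$.

The cone $C$ contains no line: if all costs in $I$ are equal, a shortest sequence of adjacent swaps from $\pi$ to $\sigma$ shows that $m=0$. Hence $C$ is generated by its extreme rays. On each of them some inequality is tight, so they lie in $m(T)$. Finally, $T$ contains $X\cap\ker m$, which spans $\ker m$ because it contains a strictly positive vector. This proves the claim.

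It follows that $\ell_{\pi\sigma}$ is a multiple of $S_\sigma-S_\pi$. Evaluation at $\mathbf 1_\pi$ shows that the multiple is positive. Then $\ell_{\pi\sigma}(x)>0$, although $\sigma$ wins. This is a contradiction. □

### 2.3 Finding the weights

Fix an alternative $u$ and an ordering $\gamma=(c_1,\dots,c_{n-1})$ of the others. For $0\le i<n$, let $\pi_i$ insert $u$ after the first $i$ members of $\gamma$.

**Lemma 8** *There are functionals $m_c=\lambda_cx_{uc}-\lambda'_cx_{cu}$ with $\lambda_c,\lambda_c'>0$, unique up to a common factor, such that*
$$\ell_{\pi_{i-1}\pi_i}\propto m_{c_i},\qquad \ell_{\pi_{i-1}\pi_{i+1}}\propto m_{c_i}+m_{c_{i+1}}.$$
*In any partial order containing $\gamma$, the winners are the extensions $\pi_i$ that minimize $m_{c_1}+\dots+m_{c_i}$.*

**Proof:** Put $g=\ell_{\pi_{i-1}\pi_i}$, $h=\ell_{\pi_i\pi_{i+1}}$ and $\ell=\ell_{\pi_{i-1}\pi_{i+1}}$. By Corollary 6, one of these three rankings wins in $\pi_{i-1}\cap\pi_{i+1}$. So on $X$ we have $\ell\ge0$ where $g,h>0$, and $\ell\le0$ where $g,h<0$.

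By continuity, $\ell$ vanishes on $X\cap\ker g\cap\ker h$, which spans the common kernel. Thus $\ell$ is a linear combination of $g$ and $h$. Both coefficients are positive by Lemmas 2(a) and 5(a). Rescaling the separators $\ell_{\pi_{i-1}\pi_i}$ one after another gives the $m_c$. The last claim is Lemma 7 with $w_{uc}=\lambda_c$ and $w_{cu}=\lambda'_c$. □

**Lemma 9** *Up to a common positive factor, the functionals $m_c$ do not depend on $\gamma$.*

**Proof:** It suffices to compare $\gamma=(U,p,q,U')$ and $\gamma'=(U,q,p,U')$, with functionals $m$ and $m'$. We first show that $m_c+m_q\propto m'_c+m'_q$ for each $c\in U$.

Let $Q$ consist of the arcs common to $\gamma$ and $\gamma'$, together with all arcs from $u$ to $U'$. Let $Y\subseteq X$ consist of the vectors supported on the pairs $\{u,c\}$ with $c\in U\cup\{q\}$. For $x\in Y$, consider the partial sums of the $m_c(x)$ along the sequence $(U,q)$, including the empty sum. Let $C\subseteq Y$ be the set where the complete sum is strictly smallest. Define $C'$ in the same way from $m'$.

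Take $x\in Y$ at which the partial sums of $m$ are distinct, and so are those of $m'$. Add a small weight $t>0$ on $(u,p)$, and a small weight $s>0$ on either $(p,q)$ or $(q,p)$. Lemma 8 identifies the unique winner on each side of the pair $\{p,q\}$.

- Among extensions of $Q$ with $p$ above $q$, it is $\alpha=(U,p,q,u,U')$ if $x\in C$. Otherwise it is a ranking $\tau$, independent of $s$ and $t$, with $u$ above $p$.
- Among extensions with $q$ above $p$, it is $\beta=(U,q,u,p,U')$ if $x\in C'$. Otherwise it is a ranking $\tau'$ with $u$ above $q$.

By Corollary 6, one of the two wins in $Q$. Note that $p$ and $q$ are adjacent in $\tau$ and in $\tau'$. Also, when $s$ is placed on $(p,q)$, Lemma 5(a) gives $\ell_{\alpha\beta}=\lambda s-\lambda't$ with $\lambda,\lambda'>0$.

Suppose $x\in C\setminus C'$. Place $s$ on $(p,q)$, with $s\ll t$. Then $\tau'$ loses to the ranking obtained by swapping $q$ and $p$, and $\alpha$ loses to $\beta$. There is no winner, which is impossible.

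Suppose $x\in C'\setminus C$. If $s$ is placed on $(q,p)$, then $\tau$ loses to its swap, so $\beta$ wins. If $s$ is placed on $(p,q)$ and $t\ll s$, then $\beta$ loses to $\alpha$, so $\tau$ wins. Letting $s,t\to0$ gives $\ell_{\tau\beta}(x)=0$. This holds, with the same $\tau$, throughout a neighborhood of $x$ in $Y$, so $\ell_{\tau\beta}$ vanishes on $Y$. Apart from pairs supporting $Y$, the rankings $\tau$ and $\beta$ disagree only on $\{p,q\}$. Hence $\beta$ needs $(q,p)$, which has span two. This contradicts regularity.

So $C$ and $C'$ have the same closure, which is given by the corresponding weak inequalities. Restrict to vectors supported on $\{u,c\}$ and $\{u,q\}$. In this four-dimensional orthant,
$$\{m_q\le0,\ m_c+m_q\le0\}=\{m'_q\le0,\ m'_c+m'_q\le0\}.$$
The left side has a facet on the hyperplane $m_c+m_q=0$, and this facet meets the open orthant. That hyperplane must therefore be $m'_c+m'_q=0$, as claimed.

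Thus $m'_c$ and $m'_q$ are obtained from $m_c$ and $m_q$ by the same positive factor. Exchanging $\gamma$ and $\gamma'$ gives the same statement for $c$ and $p$. Reversing all rankings and arcs gives another regular tiling, and so yields both statements for $c\in U'$. Since $n\ge4$, there is at least one $c$ in $U\cup U'$, and all the factors are equal. □

**Theorem 10** *For every regular Condorcet tiling on $n\ge4$ alternatives there are positive weights $w$ such that the winners at each $x$ are exactly the $w$-optimal rankings. If $\eta=1$, then $w_{ab}=w_{ba}$.*

**Proof:** Write $m^u_v$ for the functional $m_v$ belonging to $u$, fixed as in Lemma 9. An adjacent swap of $u$ and $v$ is a move of either one. So $m^v_u=-\theta_{uv}m^u_v$, where $\theta_{uv}>0$ and $\theta_{uv}\theta_{vu}=1$.

Take a partial order that leaves only three consecutive alternatives $a,b,c$ unordered. Let $x$ be positive exactly on $(a,b)$, $(b,c)$ and $(c,a)$. Comparison with adjacent swaps shows that the winner orders them as $abc$, $bca$ or $cab$. The numbers $A=m^a_b(x)$, $B=m^b_c(x)$ and $C=m^c_a(x)$ can be any positive reals. Up to positive factors, the separators $\ell_{abc,bca}$, $\ell_{bca,cab}$ and $\ell_{cab,abc}$ take the values
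$$A-\theta_{ca}C,\qquad B-\theta_{ab}A,\qquad C-\theta_{bc}B.$$
If $\theta_{ab}\theta_{bc}\theta_{ca}\ne1$, these can be made all positive or all negative, leaving no winner. So the product is 1 for every triple.

For each $u\ne1$, multiply all the $m^u_v$ by $\theta_{u1}$. Then $m^v_u=-m^u_v$ for all $u,v$, and we may write $m^u_v=w_{uv}x_{uv}-w_{vu}x_{vu}$. By Lemmas 8 and 9, these weights satisfy the hypothesis of Lemma 7 with $Q$ empty. Symmetry for $\eta=1$ follows from Lemma 2(a). □

## 3 Consistency and Approximation

The *margins* of a vector $x$ are the numbers $x_{ab}-x_{ba}$. An aggregation function is *neutral* if it commutes with renaming the alternatives.

**Lemma 11** *Let $f$ be consistent, and suppose that either*

*(i) $f$ is $\eta$-Condorcet and its domain is the set of pair profiles, or*

*(ii) $f$ is Condorcet and its domain is all profiles of full lists, or all profiles of partial lists.*

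*Then there is a Condorcet tiling in which every $\pi\in f(P)$ wins at $x(P)$. In case (ii) it has $\eta=1$ and its winners depend only on margins. If $f$ is neutral, the tiling is invariant under renaming.*

**Proof:** Let $v(P)$ be $x(P)$ in case (i), and its vector of margins in case (ii). The set $G_\pi=\{v(P):f(P)=\{\pi\}\}$ is nonempty and closed under addition. Let $M_\pi$ be the closed convex cone it generates. We use two facts.

First, if $\pi\in f(P)$ then $v(P)\in M_\pi$. Indeed, take $P_0$ with $f(P_0)=\{\pi\}$. Consistency gives $f(P_0+NP)=\{\pi\}$ for all $N$, and we let $N\to\infty$.

Second, every nonzero rational interior point of $M_\pi$ has a positive integer multiple in $G_\pi$. Such a point is a finite nonnegative combination of members of $G_\pi$, and the coefficients can be chosen rational.

In case (i), put $R_\pi=M_\pi$. A pair profile is determined by $x(P)$, so the sets $G_\pi$ are disjoint. By the second fact, the cones have disjoint interiors. Every nonzero integer point of $X$ is a profile, so the first fact gives the remaining properties.

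In case (ii), every even integer margin vector is realized by full lists [12]. This is because the lists $(a,b,Y)$ and $(Y^R,a,b)$, where $Y$ orders the other alternatives and $Y^R$ is its reverse, give margin 2 on $(a,b)$ and 0 on other pairs. Hence the $M_\pi$ cover the space of margins, and each contains the orthant of $\pi$.

Suppose the interiors of $M_\pi$ and $M_\sigma$ share a rational point $z$. For a small rational $\delta>0$ and a suitable integer $N$, there are profiles $P,P',Z$ with $f(P)=\{\pi\}$, $f(P')=\{\sigma\}$ and
$$v(P)=N(z-\delta v(\pi)),\quad v(P')=N(z-\delta v(\sigma)),\quad v(Z)=N(\delta v(\pi)+\delta v(\sigma)-z).$$
Here $v(\pi)$ is the margin vector of the single list $\pi$. The majority order of $Z+P'$ is $\pi$, and that of $P+Z$ is $\sigma$. By consistency, $f(P+Z+P')$ equals both $\{\pi\}$ and $\{\sigma\}$. So $\pi=\sigma$.

Now let $R_\pi$ consist of the $x\in X$ whose margins lie in $M_\pi$. Both constructions respect renaming. □

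**Theorem 12** *Let $n\ge4$, and let $f$ be a consistent aggregation function for partial lists with finite ratio.*

*(a) If $f$ is $\eta$-Condorcet for some $\eta>0$, there are positive weights $w$ such that every output on every pair profile is $w$-optimal.*

*(b) If $f$ is Condorcet, this holds on all profiles, with $w_{ab}=w_{ba}$.*

**Proof:** Take the tiling of Lemma 11, restricting $f$ to pair profiles for (a). Suppose $\sigma$ needs an arc $(b,a)$ of span two. Consider the pair profile with vector $N(\mathbf 1_\sigma-e_{ba})+e_{ab}$. The ranking $\sigma$ costs 1 and is not output. Every other ranking reverses an arc of span one in $\sigma$, and so costs at least $N$. Since $N$ is arbitrary, this contradicts the finite ratio. The tiling is therefore regular, and Theorem 10 applies. □

The proof gives a statement about spam. If a consistent Condorcet method for partial lists is not a weighted Kemeny method, then a single two-element list can overturn a ranking supported by arbitrarily many mutually compatible lists.

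**Theorem 13** *Let $n\ge4$ and $0<\varepsilon\le1/2$. Let $f$ be a consistent Condorcet function for full lists with ratio $3/2-\varepsilon$. Then all its outputs are $w$-optimal for fixed positive symmetric weights with $\max w/\min w=O(\varepsilon^{-2})$.*

**Proof:** Fix a rational $\delta\in[\varepsilon/8,\varepsilon/4]$, and a ranking $\sigma$ in which $b,c,a$ are consecutive. Form a profile in which a fraction $1/2-\delta$ of the lists equal $\sigma$. The others agree with $\sigma$ except on the triple. Half of them order it as $abc$, and half as $cab$.

The cost of $\sigma$ per list is $1+2\delta$. A ranking that orders the triple differently reverses $(b,c)$ or $(c,a)$. Its cost per list is at least
$$\left(\tfrac12-\delta\right)+\left(\tfrac14+\tfrac\delta2\right)+\left(\tfrac34-\tfrac\delta2\right)=\tfrac32-\delta .$$
Any remaining ranking other than $\sigma$ reverses a unanimous pair and costs at least 2. Since $(3/2-\varepsilon)(1+2\delta)<3/2-\delta$, the output is $\sigma$.

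The margin favors $a$ over $b$, and winners in the tiling of Lemma 11 depend only on margins. So $\sigma$ does not need $(b,a)$. Hence the tiling is regular, and Theorem 10 gives $w$.

Comparing $\sigma$ with its variant $abc$ gives $2\delta\,w_{ab}\le(1/2-\delta)\,w_{ca}$. Pairs that share an alternative thus have weights within a factor $1/(4\delta)$, and any two pairs within the square of that factor. □

**Theorem 14** *Let $n\ge4$. Every output of a neutral, consistent, Condorcet function, for full lists or for partial lists, is Kemeny optimal.*

**Proof:** Take the tiling of Lemma 11. If one ranking needs the arc from position $i$ to position $i+2$, then by neutrality all do. Take a vector confined to those three positions, whose support inside them is a directed triangle. By Lemma 4, a winner only reorders the triple. It needs its arcs of span one, so it follows the triangle. But then it does not need its arc from position $i$ to position $i+2$. Hence the tiling is regular.

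By Theorem 10 and neutrality, each winner is optimal for some fixed $w$ and for every renaming of $w$. It is therefore optimal for their sum, which is uniform. □

We now state the computational consequences, which are proved in Appendix A. Here $f$ is given for every $n$, and time is measured in $n$ and the number of lists.

**Theorem 15** *Consider polynomial-time consistent aggregation functions for partial lists that are $\eta$-Condorcet, where $\eta>0$ may depend arbitrarily on $n$.*

*(a) None has ratio $n^{O(1)}$, unless P = NP.*

*(b) None has ratio $2^{o(n)}$, unless ETH fails.*

*(c) Suppose a polynomial-time algorithm draws $n^{O(1)}$ random bits in advance, and each outcome fixes a single-valued consistent $\eta$-Condorcet function. Its expected cost cannot be within $n^{O(1)}$ of the optimum on all profiles, unless NP = RP.*

**Theorem 16** *For fixed $0<\varepsilon\le1/2$, computing any consistent Condorcet function for full lists with ratio $3/2-\varepsilon$ is NP-hard under Turing reductions. This holds already on profiles of $O(\varepsilon^{-4})$ lists.*

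## 4 Some Efficient Aggregation Methods

The lower bounds concern three requirements taken together. Relaxing any one of them restores tractability for partial lists.

**Proposition 17** *There are polynomial-time aggregation functions for partial lists that*

*(a) satisfy the extended Condorcet criterion and have ratio $O(\log n\log\log n)$;*

*(b) are consistent and have ratio $n-1$;*

*(c) are consistent, satisfy the extended Condorcet criterion, and have ratio $2^{n^3}$.*

**Proof:** (a) This combines known results. Approximate the minimum feedback arc set of $x(P)$ by [5], and apply local Kemenization [4].

(b) While a set $U$ of alternatives remains, output next the $v\in U$ minimizing $\sum_{u\in U\setminus\{v\}}x_{uv}$, breaking ties by index. Each step costs at most the optimum, as comparison with the first member of $U$ in an optimal ranking shows. The profiles that produce a given ranking are described by homogeneous linear inequalities, so they are closed under addition.

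(c) Number the pairs $1,\dots,p$, where $p=\binom n2$. Give both arcs of pair $j$ the weight $2^{n(p-j)}$, and let $f$ return the $w$-optimal rankings. This function is consistent and has ratio at most $2^{n^3}$. Its outputs are locally Kemeny optimal, so they satisfy the extended Condorcet criterion by Lemma 2 of [4].

With fewer than $2^n$ lists, a nonzero margin on one pair outweighs all later pairs together. So we scan the pairs in order, keep each strict majority arc unless it closes a cycle, and output a topological order. With at least $2^n$ lists, dynamic programming over subsets of $V$ takes polynomial time. □

The function in (b) has cost zero whenever the lists are mutually compatible. So the $\eta$-Condorcet hypothesis of Theorem 15 cannot be weakened to exact unanimity.

## 5 Conclusions and open questions

Local Kemenization makes the Condorcet property free for an approximation algorithm. Consistency cannot be added in the same way. For partial lists, under ETH, adding it moves the best polynomial-time ratio from $O(\log n\log\log n)$ to one that is not $2^{o(n)}$, though it is at most $2^{n^3}$.

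For full lists the picture is incomplete. We do not know whether a deterministic, polynomial-time, consistent Condorcet function can have any constant ratio, and we do not claim that $3/2$ is the right threshold. Theorem 16 also uses exact majorities, and says nothing about randomized methods. Going beyond $3/2$ seems to require an understanding of tilings that are not regular.

## References

[1] G. Bachmeier, F. Brandt, C. Geist, P. Harrenstein, K. Kardel, D. Peters, and H. G. Seedig. $k$-majority digraphs and the hardness of voting with a constant number of voters. *JCSS*, 105, 2019.

[2] J. J. Bartholdi, C. A. Tovey, and M. A. Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6(2), 1989.

[3] I. Caragiannis, C. Kaklamanis, N. Karanikolas, and A. D. Procaccia. Socially desirable approximations for Dodgson's voting rule. *ACM Transactions on Algorithms*, 10(2), 2014.

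[4] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation revisited. *Manuscript*.

[5] G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20(2), 1998.

[6] J. Håstad. Some optimal inapproximability results. *J. of the ACM*, 48(4), 2001.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.

[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[9] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. *Proc. 39th STOC*, 2007.

[10] P. Lederer. Bivariate scoring rules: Unifying the characterizations of positional scoring rules and Kemeny's rule. *J. Economic Theory*, 2024.

[11] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[12] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4), 1953.

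[13] K. Nehring and M. Pivato. The median rule in judgement aggregation. *Economic Theory*, 73, 2022.

[14] C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. *Proc. 49th FOCS*, 2008.

[15] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[16] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.

[17] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2), 1995.

[18] H. P. Young. Social choice scoring functions. *SIAM J. on Applied Mathematics*, 28(4), 1975.

[19] H. P. Young. Condorcet's theory of voting. *American Political Science Review*, 82, 1988.

[20] H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM J. on Applied Mathematics*, 35(2), 1978.

## A Complexity of Consistent Aggregation

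We reduce from minimum feedback arc set in oriented graphs. Karp's reduction [8] turns a vertex cover instance into an oriented graph with twice as many vertices and the same optimum. So the problem is NP-hard, it is NP-hard to approximate within $1.1$ [6], and under ETH it has no $2^{o(n)}$-time algorithm [7].

The weights of Section 3 are unknown, but they can be learned from $f$ and then cancelled.

**Lemma 18** *Let $n\ge4$ and $0<\delta\le1$. Let $w$ be unknown positive weights with $\max w/\min w\le B$, for a given integer $B$. Suppose an oracle returns a $w$-optimal ranking for each nonzero integer vector in $X$. Then minimum feedback arc set in an oriented graph $G$ on $V$ can be approximated within $1+\delta$ in time polynomial in $n$, $B$ and $1/\delta$. Each query has entries $O(B^2/\delta)$ and is supported on $G$ or on a directed triangle.*

**Proof:** Call two arcs *linked* if they lie in a common directed triangle on $V$. Any two arcs are joined by at most three links:

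- Disjoint arcs $(a,b)$ and $(c,d)$ are both linked to $(b,c)$.
- Arcs with a common head, or a common tail, are both linked to an arc through a fourth alternative.
- Opposite arcs are joined by the sequence $(a,b),(b,c),(d,b),(b,a)$.

Let $T=\lceil100B/\delta\rceil$. For linked arcs $e$ and $e'$, query their triangle with value $i$ on $e$, value $T$ on $e'$, and value $2BT$ on the third arc. The answer reverses only $e$ if $iw_e<Tw_{e'}$, and only $e'$ if $iw_e>Tw_{e'}$. Trying $i=1,\dots,BT$ determines $Tw_{e'}/w_e$ to within 1. This is a relative error of at most $\delta/100$.

Fix an arc $e_0$. Multiplying along links gives estimates $\hat w_e$ of $w_e/w_{e_0}$, accurate to a factor $(1\pm\delta/100)^3$. Now query the vector with $x_e=\lceil T/\hat w_e\rceil$ on the arcs of $G$ and 0 elsewhere. The products $w_ex_e$ on $G$ are within a factor $1+\delta$ of one another. So the backward arcs of the answer form the required feedback arc set. □

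With $\delta=1/n^2$ the feedback arc set is minimum.

**Proof:** (of Theorem 15) Let $f$ have ratio $r$. By Theorem 12(a), it is $w$-optimal on pair profiles.

For each ordered triple, test $f$ on one list $(a,b)$ together with $N$ lists $(b,c)$ and $N$ lists $(c,a)$. The optimum is 1. Say that the test is *passed* if the output costs less than $N$. In that case the output reverses only $(a,b)$, so $w_{ab}\le Nw_{bc}$ and $w_{ab}\le Nw_{ca}$. If all tests are passed, Lemma 18 applies with $B=N^3$.

All tests are passed once $N>r$, so doubling finds a suitable $N\le2r$. We thus solve minimum feedback arc set in time polynomial in $n$ and $r$. This proves (a) and (b).

For (c), let $r$ be a polynomial bound on the expected ratio. Each outcome of the random bits has positive probability, so it defines a function with finite ratio, and Theorem 12(a) applies to that function. Take $N=\lceil2n^3r\rceil$. By Markov's inequality and a union bound, all tests are passed with probability at least $1/2$. Keep the bits fixed and apply Lemma 18. With probability at least $1/2$ we obtain a minimum feedback arc set, and we always obtain a valid one. Hence NP = RP. □

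**Proof:** (of Theorem 16) By Theorem 13, $f$ is $w$-optimal for symmetric weights with $B=O(\varepsilon^{-2})$. For symmetric weights, the optimal rankings depend only on margins. We can therefore answer a query $x$ by running $f$ on any profile whose margins are twice those of $x$.

We realize these margins by the subdivision device of [4]; see also [1]. Subdivide every arc of the input graph, which preserves its optimum. The arcs now split into a forest of out-stars and a forest of in-stars.

Any subforest of either kind is realized, with margin 2, by two full lists. Treat isolated alternatives as trivial stars. The first list writes the stars one after another. The second reverses the order of the stars and the order of the leaves within each star. In both lists the center precedes its leaves in an out-star, and follows them in an in-star. All other comparisons cancel.

A query with entries at most $M$, supported on the subdivided graph or on a triangle, is a sum of $O(M)$ such forests. So it needs $O(M)$ lists. Lemma 18 with $\delta=1/10$ now approximates minimum feedback arc set within $1.1$, using profiles of $O(B^2)=O(\varepsilon^{-4})$ lists. □
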